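# WHEN PATIENT SELECTION MIMICS HYPERBOLIC DISCOUNTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal learners can be biased against alternatives that start poorly and then improve. We determine which time preference this bias imitates. A Bayesian learner maximizes undiscounted payoff over a geometric horizon with mean $T$. Noise is normal, quality is bounded, and any alternative can be replaced by a new one at no cost. We show that the bias against late bloomers stays bounded away from zero however large $T$ is. We then measure how much the payoff on trial $t$ affects the chance of being retained. Suppose the density of quality at distance $\Delta$ from the best possible quality is of order $\Delta^{\alpha-1}$. For $t$ up to a fixed power of $T$, the effect is of order $t^{-1/2}$ if $\alpha<1$ and of order $(\log t/t)^{\alpha/2}$ if $\alpha>1$. At $\alpha=1$ it is $t^{-1/2}$ up to a power of $\log t$. The same law holds when alternatives go through a start-up phase of bounded length and depth, independent of quality, which the learner anticipates.

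## 1. Introduction

A manager runs one project at a time. When a project disappoints, she drops it and starts another. She cares only about total profit, she expects a very long career, and she makes no mistakes of inference. Years later an analyst goes through her files to find out why some projects lasted. He finds that a dollar earned in a project's first month did much more for its survival than a dollar earned in its second. A dollar in the hundredth month did about as much as a dollar in the next. The analyst recognizes the pattern. He reports that the manager is a hyperbolic discounter who needs help with self-control.

This paper shows that the analyst's measurements can be right although his diagnosis is wrong.

The story descends from the competency trap, in which an activity is abandoned before practice has revealed its worth (Levitt and March, 1988; Levinthal and March, 1993; Denrell and March, 2001). Denrell and Le Mens (2020) showed that foresight need not prevent the trap. They proved, for three periods and three types of alternatives, that the optimal policy can favor a declining payoff sequence over the same payoffs in increasing order. They proposed rational learning as an explanation of apparent short-termism, and asked how it could be told apart from discounting.

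Two questions must be answered before this proposal can compete with theories of time preference. The first is whether the bias survives a long horizon, since a learner with three periods has little reason to be tolerant. The second is what shape the bias has. A theory of time preference specifies a rate of exchange between any two dates. Which rates does optimal learning imply?

We answer both questions for a learner who has an unlimited supply of alternatives of bounded quality and observes them with normal noise. The bias survives every horizon. When the distribution of quality has a power-law upper end, the implied discount function is itself a power law, up to logarithms, over a range of trials that grows polynomially with the horizon. Power-law decay is the signature of the generalized hyperbola $(1+kt)^{-\nu}$ of Loewenstein and Prelec (1992). Here the exponent is determined by the scarcity of excellent alternatives.

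Several strands of earlier work are close. Drugov, Meyer, and Möller (2026) show that optimal selection between two contestants can make early luck matter more than late luck. Research on perception has found that stopping at a bound gives early evidence extra influence (Kiani, Hanks, and Shadlen, 2008). Our measure of influence is a version of the weighting kernel used in that literature. Sozou (1998), Dasgupta and Maskin (2005), and Gabaix and Laibson (2017) derive hyperbolic behavior from uncertain hazards, uncertain timing, and noisy forecasts. In our model the hazard is constant and known, and every payoff is observed with the same precision.

The task is a bandit problem with infinitely many arms (Banks and Sundaram, 1992a; Berry et al., 1997). Arlotto, Chick, and Gans (2014) characterize its optimal policy for workers who learn on the job. The critical value $\alpha=1$ also appears in the regret bounds of Wang, Audibert, and Munos (2008), and cutoffs of order $\sqrt{t\log t}$ are familiar from tests of power one (Robbins, 1970; Lerche, 1986). To our knowledge, the weights that the exactly optimal policy gives to different dates have not been derived before.

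Section 2 sets out the task. Section 3 shows that the bias persists, and Section 4 states the main result. Section 5 solves an example exactly. Section 6 lets the learner expect improvement with practice. Sections 7 to 9 discuss limits and implications. All proofs are in the appendices.

## 2. Task

**2.1. Model setup.** In each period the learner uses one alternative and observes its payoff. She then keeps it or replaces it by an untried one. A discarded alternative is gone. After each period the task ends with probability $1/T$, where $T\ge2$. She maximizes expected total payoff.

We normalize the ceiling on quality to zero. Each alternative has an unobserved *gap* $\Delta$, drawn independently from a known, nondegenerate distribution $\pi$ on $[0,D]$. Its payoff on its $s$th trial is
$$-\Delta+\varepsilon_s,$$
where the $\varepsilon_s$ are independent standard normal variables.

A *profile* is a sequence $h=(h_1,h_2,\dots)$ with finitely many nonzero terms. Giving an alternative the profile $h$ adds $h_s$ to its payoff on trial $s$. The learner sees only payoffs, and her policy stays the same. Write $H_s=h_1+\dots+h_s$. Like Denrell and Le Mens, we judge an alternative's fate by the choice made in the last period.

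**Definition 1.** *The retention probability $F(h)$ is the probability, under the optimal policy, that the first alternative is still in use in the last period when it has profile $h$.*

**Definition 2.** *The revealed weight of trial $t$ is*
$$w_t=\frac{\partial\log F}{\partial h_t}(0).$$

To first order, selection ranks profiles by $\sum_t w_th_t$. It thus acts like a decision maker whose discount function is $w_t/w_1$.

**2.2. Comment.** The learner need not believe that mean payoffs are constant. We can split $\varepsilon_s$ into a real change $\eta_s$ in the mean payoff on trial $s$, which is normal with variance $v\in(0,1)$, and independent normal noise. Every pattern of rising and falling means is then possible, and each pattern is as likely as any reordering of it. The learner's prior is correct and favors neither early nor late bloomers. Giving an alternative a profile amounts to reweighting this population, and $vw_t$ is the average of $\eta_t$ among retained alternatives.

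**2.3. Optimal policy.** Let $Y_t$ be the *shortfall* of an alternative, meaning minus the sum of its first $t$ payoffs. Appendix A shows that there are cutoffs $0\le y_1\le y_2\le\cdots$ such that it is optimal to replace the alternative after trial
$$\tau=\min\{t\ge1:Y_t>y_t\}.$$
We call $\tau$ its *tenure*. We write $\lambda T$ for the learner's expected total shortfall under this policy. If zero is in the support of $\pi$, then $\lambda\to0$ as $T\to\infty$ (Lemma 3). A patient learner therefore earns almost the best possible average payoff.

## 3. Patience Does Not Remove the Bias

There is good reason to expect a long horizon to cure the bias. Suppose the only substitute for an uncertain alternative has a known gap $\lambda_0$, and $\pi(\Delta=\lambda_0)=0$. Experimenting for about $\sqrt T$ periods and then committing loses $o(T)$ relative to full information. The optimal policy does at least as well, so its last choice is correct with probability tending to one. A fixed profile changes the distribution of payoffs by a fixed density factor, so the same is true with a profile. Hence $F(h)\to\pi(\Delta<\lambda_0)$ for every $h$.

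When new alternatives are available, this cure fails.

**Theorem 1.** *Suppose that profiles $h^A$ and $h^B$ satisfy $H^A_s\le H^B_s$ for all $s$, with strict inequality for some $s$. Then there is $c>0$, depending only on $D$ and the two profiles, such that*
$$F(h^A)\le(1-c)F(h^B)$$
*for every nondegenerate $\pi$ on $[0,D]$ and every $T\ge2$. Moreover, $w_t-w_{t+1}$ is at least a positive constant that depends only on $t$ and $D$, and $0<w_t\le\lambda+C/\sqrt t$ for an absolute constant $C$.*

The theorem covers profiles with equal totals, such as $(-1,1)$ and $(1,-1)$. The intuition is that patience raises the value of a replacement along with the value of the incumbent. A learner with more time has more to gain if a doubtful alternative proves excellent, but she has the same thing to gain from the next one.

## 4. A Patient Learner Can Appear to Discount Hyperbolically

The shape of the weights depends on how many alternatives are nearly as good as the best.

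**Definition 3.** *The prior has scarcity $\alpha>0$ if, on some interval $[0,\Delta_0]$, it has a density that lies between two positive multiples of $\Delta^{\alpha-1}$.*

The uniform distribution has scarcity one. A density that falls linearly to zero at the ceiling has scarcity two. Nothing further is assumed about gaps above $\Delta_0$. We write $\asymp$ for equality up to positive factors that do not depend on $t$ or $T$.

**Theorem 2.** *Suppose the prior has scarcity $\alpha$. There are $\gamma\in(0,1)$ and positive constants $c,C$ such that, for all sufficiently large $T$ and all $3\le t\le T^\gamma$:*

(1) *If $\alpha<1$, then $w_t\asymp t^{-1/2}$.*

(2) *If $\alpha=1$, then $c\,t^{-1/2}(\log t)^{-C}\le w_t\le C\,t^{-1/2}$.*

(3) *If $\alpha>1$, then*
$$w_t\asymp\Big(\frac{\log t}{t}\Big)^{\alpha/2}\asymp P(\tau\ge t).$$

Over this range the learner's own weight on trial $t$, which is $(1-1/T)^{t-1}$, tends to one uniformly as $T$ grows. The decay is produced by selection.

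**4.1. Apparent preference reversals.** By Theorem 1, the revealed discount rate $\log(w_1/w_2)$ is bounded away from zero. By Theorem 2, the average of $\log(w_s/w_{s+1})$ over $t\le s<2t$ is $O(\log\log t/t)$ when $2t\le T^\gamma$. For large $T$, selection therefore prefers a smaller, earlier increment to a larger one that arrives a trial later, and reverses this ranking when both are suitably delayed. Such reversals are commonly read as evidence of inconsistent preferences. Here the policy is optimal after every history.

**4.2. Why there are two regimes.** The following intuition guides the proof. After $t$ trials, noise hides gaps smaller than about $t^{-1/2}$. Detecting a gap $\Delta$ takes roughly $\Delta^{-2}$ trials and so costs roughly $1/\Delta$. The average of this cost over the prior is finite exactly when $\alpha>1$.

When $\alpha<1$, near ties are plentiful and expensive to resolve. The learner stays demanding, and her cutoff remains within a bounded number of standard deviations of the ceiling. A survivor has a margin of order $\sqrt t$, so one more unit of payoff improves its chances by a fraction of order $1/\sqrt t$.

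When $\alpha>1$, a good incumbent is hard to replace and the learner grows lenient. A small bonus on trial $t$ rescues a few excellent alternatives. It also delays the dismissal of the mediocre ones that are still in place. At the optimal cutoffs these two effects cancel, so the first can be measured by the second. The second is proportional to the fraction of alternatives that reach trial $t$.

## 5. Two Levels of Quality

With only two possible gaps, the limiting weights can be written down.

**Theorem 3.** *Suppose that $\Delta$ equals $0$ or $D$, each with positive probability. Then, whatever these probabilities are,*
$$\lim_{T\to\infty}w_t=\frac1{\sqrt{2\pi}}\sum_{s\ge t}s^{-3/2}e^{-D^2s/8}.$$

When $D$ is small, the second trial counts about 62% as much as the first, while the eleventh counts about 95% as much as the tenth. The weights follow the inverse square root until $t$ is of order $D^{-2}$, and then fall exponentially. Hyperbolic decay lasts as long as there are differences in quality that the learner cannot yet resolve.

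## 6. Expecting a Start-Up Phase Does Not Change the Law

So far the learner has had no reason to expect improvement on average. Suppose now that each alternative also has unobserved *start-up deficits* $d_1,\dots,d_L$, which are subtracted from its first $L$ payoffs. Some alternatives may improve at once, some slowly, and some may get worse before they get better.

**Theorem 4.** *Suppose that*

(1) *the prior on gaps has scarcity $\alpha$,*

(2) *$L$ is fixed, and $(d_1,\dots,d_L)$ is drawn for each alternative from a fixed distribution on a bounded subset of $[0,\infty)^L$, independently of gaps, noise, and other alternatives,*

(3) *the learner knows this distribution and follows an optimal policy.*

*Then, for all sufficiently large $T$ and all $3\le t\le T^\gamma$, the weight $w_{L+t}$ obeys the bounds in $t$ given for $w_t$ in Theorem 2, with different constants.*

Knowledge of the learning curves may change the treatment of the first $L$ trials a great deal. It leaves the later rate of decay intact.

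## 7. Caveat

The proofs use normal noise, a ceiling on quality, and free replacement. We make no claim about unbounded quality, or about start-up phases that lengthen with $T$. The exponent $\gamma$ in our proof is small and has not been optimized. At $\alpha=1$ we have not determined the logarithmic factor.

The weights are marginal rates of exchange. Theorem 1 compares profiles of any size, but Theorems 2 to 4 concern small changes. The weights also describe which alternatives get retained. If our learner were offered a choice between two known payoff streams, she would show no hyperbolic preference.

## 8. Beauty, Justice, and Truth

**8.1. Beauty.** Neither the learner's objective nor the model of Section 2 gives early trials any appreciable priority. Her beliefs depend only on the number and the sum of the payoffs she has seen. Yet her choices trace out a curve that is usually attributed to psychology, and one feature of the environment fixes its exponent. For all $\alpha<1$, even that feature drops out.

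**8.2. Justice.** The weights decay faster where excellence is scarcer. If $\alpha>2$, the rate in Theorem 2 is summable. There is then a trial $t^*$, independent of $T$, such that for large $T$
$$\sum_{t^*\le t\le T^\gamma}w_t<w_1 .$$
A slight improvement on every trial from $t^*$ to $T^\gamma$ does less for a candidate than the same improvement on the first trial alone. Lengthening the evaluator's horizon does not repair this.

**8.3. Truth.** The results suggest ways to separate selection from impatience. A taste for early payoffs gives no reason for the discount function to vary with the pool of candidates. Under the selection account, its exponent is $\max(1,\alpha)/2$. Part (3) of Theorem 2 offers a test that needs no estimate of quality. When $\alpha>1$, the influence of performance on trial $t$ should decay at the same rate as the fraction of alternatives that reach trial $t$. Both can in principle be estimated from project or personnel records.

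## 9. Conclusion

With a supply of replacements and a ceiling on quality, the handicap of the late bloomer persists in the choices of an arbitrarily patient Bayesian. For a broad class of priors it takes a hyperbolic form. An analyst who finds this form in retention data may have learned more about the manager's pool of projects than about her self-control.

## Appendix A: The Optimal Policy and Its Weights

Put $\beta=1-1/T$, so that $\beta^s\ge1/4$ for $s\le T$. Under $P_\Delta$, $Y$ is a random walk from zero with $N(\Delta,1)$ steps. Let $G(x)=\pi(\Delta\le x)$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. Positive constants $c,C$ may change from line to line and never depend on $T$.

**The policy.** For a stopping rule $\rho\ge1$, possibly infinite, let
$$N_\rho(\Delta)=E_\Delta\sum_{j=1}^{\rho}\beta^{j-1}\in[1,T].$$
Keeping the current alternative for $\rho$ more trials and then restarting optimally has expected shortfall $\lambda T+E\sum_{j\le\rho}\beta^{j-1}(\Delta-\lambda)$. Hence
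$$\lambda=\min_\rho\frac{\int\Delta N_\rho\,d\pi}{\int N_\rho\,d\pi}.\tag{1}$$
Since $1\le N_\rho\le T$ and $\pi$ is nondegenerate, $\pi$ has mass on both sides of $\lambda$. Write $\delta=\Delta-\lambda$ and
$$\Lambda_{t,y}(\Delta)=e^{\delta(y-\lambda t)-\delta^2t/2}=e^{\delta\,(y-(\Delta+\lambda)t/2)},\qquad W(t,y)=\sup_\rho\int(-\delta)\Lambda_{t,y}N_\rho\,d\pi .$$
Here $\Lambda_{t,y}$ is the likelihood ratio of $\Delta$ to $\lambda$ when $Y_t=y$. Thus $W(t,y)$ is a positive multiple of the advantage of keeping over replacing, and $W(0,0)=0$. By discounted dynamic programming, it is optimal to keep exactly when $W\ge0$.

Consider following $\rho$ for $k$ trials and acting optimally afterwards. Because $\Lambda_{t,y}\Lambda_{k,y'}=\Lambda_{t+k,y+y'}$, this gives
$$W(t,y)\ge\int(-\delta)\Lambda_{t,y}N_{\rho\wedge k}\,d\pi+\beta^kE_\lambda[W^+(t+k,y+Y_k);\ \rho>k],\tag{2}$$
with equality for the optimal $\rho$. Let $W[\Lambda]$ denote the supremum defining $W$ with a general positive function $\Lambda$. Since $N_\rho\ge1$,
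$$\delta(\Lambda-\Lambda')\ge0\text{ on }[0,D]\quad\Longrightarrow\quad W[\Lambda']\ge W[\Lambda]+\int\delta(\Lambda-\Lambda')\,d\pi .\tag{3}$$

**Lemma 1.** *$W(t,y)$ is nondecreasing in $t$ and strictly decreasing in $y$. It has a unique zero $y_t$, with $y_0=0$ and $0\le y_{t+1}-y_t\le D$.*

*Proof.* Both monotonicity claims follow from (3). So does $W(t+1,y+D)\le W(t,y)$, because $(\Delta+\lambda)/2\le D$. The function is continuous in $y$ because $N_\rho\le T$. It tends to $\mp\infty$ as $y\to\pm\infty$ because $\pi$ has mass on both sides of $\lambda$. ∎

**The weights.** For a sequence of cutoffs $b$, write $Y\le b$ for the event that $Y_s\le b_s$ for $1\le s\le n$. Define
$$p_{\Delta,n}(b)=P_\Delta(Y\le b),\qquad m_s=\frac{\partial\log p_{\Delta,n}}{\partial b_s}\ge0,\qquad w^{\Delta,n}_t(b)=\sum_{s=t}^nm_s .$$
A bonus on trial $t$ is equivalent to raising all cutoffs from $t$ on. Differentiating the normal density therefore gives $w_t^{\Delta,n}(b)=E_\Delta[\varepsilon_t\mid Y\le b]$. In particular $p_{\Delta,n}w_t^{\Delta,n}\le1$, which justifies the differentiations under sums and integrals below.

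The last period is $n+1$ with probability $\beta^n/T$. Writing $y=(y_1,y_2,\dots)$, we have
$$TF(h)=\sum_{n\ge0}\beta^n\!\int p_{\Delta,n}(y+H)\,d\pi,\qquad w_t=\int w_t^{\Delta,n}(y)\,d\mu,\tag{4}$$
where $\mu$ is the probability measure on pairs $(\Delta,n)$ proportional to $\beta^np_{\Delta,n}(y)\pi(d\Delta)$. Put $J=\int\Delta N_\tau\,d\pi\ge E\Delta$. By (1), $J=\lambda TF(0)$, and so
$$\int\Delta\,d\mu=\lambda,\qquad\mu(n<k)\le k\lambda/E\Delta .\tag{5}$$

We use four known facts.

* **Concavity.** $\log p_{\Delta,n}(b)$ is concave in $b$ (Prékopa, 1973).
* **Association.** If a density satisfies $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$, then any two increasing functions, and any two decreasing functions, are nonnegatively correlated (Karlin and Rinott, 1980). The density of $(Y_1,\dots,Y_n)$ has this property, also after conditioning on $Y\le b$.
* **Fluctuation identities.** $q_n:=p_{0,n}(0)=\binom{2n}n4^{-n}\asymp(n+1)^{-1/2}$. A normal random walk conditioned to be zero at time $s$ is nonpositive until then with probability $1/s$ (Feller, 1971, Ch. XII).
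* **Maxima.** For $x\ge0$ and $n\ge1$, $Q(x,n):=P_0(\max_{s\le n}Y_s\le x)$ satisfies $c\min(1,x/\sqrt n)\le Q(x,n)\le C(1+x)/\sqrt n$. The lower bound is the Brownian reflection principle. For the upper bound see Kozlov (1976).

**Lemma 2.** *The following hold with an absolute constant $C$.*

(a) *For increasing $f$, $E_\Delta[f(Y)\mid Y\le b]$ is nondecreasing in $\Delta$ and in $b$.*

(b) *$E_0[-Y_t\mid Y\le0]\le C\sqrt t$ for $t\le n$. If $b\ge0$, then $w_t^{\Delta,n}(b)\le\Delta+C/\sqrt t$.*

(c) *If $R,r\ge0$ and $b\ge-R$, then $p_{\Delta,n}(b+r)\le e^{(D+R+C)r}p_{\Delta,n}(b)$.*

(d) *For a set $I$ of trials and $a>0$,*
$$\frac1a\Big(1-\frac{p_{\Delta,n}(b)}{p_{\Delta,n}(b+a1_I)}\Big)\le\sum_{s\in I}m_s\le-\frac1a\log P_\Delta(Y_s\le b_s-a\text{ for all }s\in I).$$

*Proof.* (a) Raising $\Delta$ multiplies the density by an increasing function of $Y_n$. Lowering $b$ conditions on a decreasing event. Association gives both claims.

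(b) For $\Delta=0$ and $b=0$, split the path at the time $s$ when it touches the cutoff. This gives $m_s=(2\pi s)^{-1/2}s^{-1}q_{n-s}/q_n$. Therefore
$$E_0[-Y_t\mid Y\le0]=\sum_{s\le n}\min(s,t)\,m_s\le C\sum_{s\le n}\frac{\min(s,t)}{s^{3/2}}\sqrt{\frac n{n-s+1}}\le C\sqrt t,$$
since the terms with $s\le n/2$ contribute $O(\sqrt t)$ and the others $O(t/\sqrt n)$. The weights are nonincreasing in $t$ and vanish for $t>n$. For $t\le n$ we get $tw_t^{\Delta,n}\le\Delta t+E_\Delta[-Y_t\mid Y\le b]$. Now apply (a).

(c) Under $P_0$, given $Y\le-R$, the variable $x=-R-Y_1\ge0$ has density proportional to $e^{-Rx}\varphi(x)Q(x,n-1)$. Its mean is largest at $R=0$, where (b) bounds it. By (a), $w_1^{\Delta,n}(b)\le D+R+C$. Concavity completes the argument.

(d) By concavity, the sum lies between $a^{-1}\log[p(b+a1_I)/p(b)]$ and $-a^{-1}\log[p(b-a1_I)/p(b)]$. Use $\log x\ge1-1/x$ on the left and association on the right. ∎

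**Lemma 3.** *If zero is in the support of $\pi$, then $\lambda\to0$. With scarcity $\alpha$, $\lambda\le CT^{-1/(\alpha+3)}$. If $\alpha>1$, then also $J\le C$.*

*Proof.* Fix $\nu>2$ and $x>0$. Let $\rho$ be the first $s$ with $Y_s>xs+s^{1-1/\nu}$. For $\Delta\le x$ we have $P_\Delta(\rho=\infty)\ge c$, by the law of the iterated logarithm and association. For $\Delta>2x$ and $s\ge(4/\Delta)^\nu$ we have $P_\Delta(\rho>s)\le e^{-\Delta^2s/32}$, so $E_\Delta\rho\le C\Delta^{-\nu}$. By (1),
$$\lambda\le2x+\frac C{TG(x)}\int_{\Delta>2x}\Delta^{1-\nu}d\pi .$$
This proves the first claim. For the second, take $\nu=3$ and $x=T^{-1/(\alpha+3)}$.

If $\alpha>1$, take $\nu\in(2,\alpha+1)$. The integral is then bounded, and $x=T^{-1/(\alpha+1)}$ gives $T\lambda^{\alpha+1}\le C$. Since $W(0,0)=0$, we have $\int\delta^+N_\tau d\pi=\int\delta^-N_\tau d\pi\le\lambda TG(\lambda)$. Also $\Delta\le2\delta^++2\lambda1_{\Delta\le2\lambda}$. Hence $J\le4\lambda TG(2\lambda)\le C$. ∎

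## Appendix B: Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Choose $k$ with $H_k^A<H_k^B$, and $R$ with $|H^A|,|H^B|\le R$. Constants in this proof depend only on $k,R,D$. Let $b$ be any sequence with $|b-y|\le R$, and let $n\ge k$. By Lemma 1, $|b_s|\le Dk+R$ for $s\le k$, and $b_s-b_k\ge-2R$ for $s>k$.

Let $S(x)$ be the probability of passing cutoffs $k+1,\dots,n$ given $Y_k=b_k-x$. Lemma 2(c) gives $S(x)\le e^{Cx}S(0)$ for $x\ge0$. Hence
$$p_{\Delta,n}(b)\le S(0)\,E_\Delta e^{C|b_k-Y_k|}\le CS(0).$$
On the other hand,
$$\frac{\partial p_{\Delta,n}}{\partial b_k}=S(0)\,E_\Delta[\varphi(b_k-Y_{k-1}-\Delta);\ Y_s\le b_s\text{ for }1\le s<k]\ge cS(0).$$
Thus $m_k\ge c$. Moving from $y+H^A$ to $y+H^B$ multiplies each term of (4) with $n\ge k$ by at least $\exp(c(H^B_k-H^A_k))$, and lowers no term. The terms with $n<k$ total at most $k$, while the term $n=k$ is at least $c$. So the terms with $n\ge k$ make up a share of the sum that is bounded below. This proves the first claim.

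The same bounds give $w_k-w_{k+1}=\int m_k\,d\mu\ge c$ for any fixed $k$. The upper bound on $w_t$ follows from Lemma 2(b) and (5). ∎

**Proof of Theorem 3.** At $y=Dt/2$, the function $\Lambda_{t,y}$ takes the same value at both gaps. So $W(t,Dt/2)$ is a multiple of $W(0,0)=0$, and $y_t=Dt/2$. (That the two-type policy does not depend on patience is known; see Banks and Sundaram, 1992b.) For $\Delta=0$, splitting the path as in Lemma 2(b) gives
$$m_s=\frac{e^{-D^2s/8}}{\sqrt{2\pi s}}\cdot\frac1s\cdot\frac{p_{0,n-s}(y)}{p_{0,n}(y)} .$$
As $n\to\infty$, $p_{0,n}(y)$ decreases to a positive limit. By dominated convergence, $w_t^{0,n}(y)$ tends to the stated sum. By (5) and Lemma 3, $\mu(\Delta=0,\ n\ge k)\to1$ for every $k$. The weights $w_t^{\Delta,n}(y)$ are uniformly bounded, so (4) gives the result. ∎

## Appendix C: Proof of Theorem 2

Constants now depend only on $\alpha$, $D$, $\Delta_0$, and the two density bounds. Take $\gamma=1/((\alpha+3)(2\alpha+7))$. By Lemma 3, for large $T$ and $t\le T^\gamma$,
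$$t^{2\alpha+6}\le\min(T,1/\lambda).$$
It suffices to treat $t$ above a fixed constant, because $w_t$ and $P(\tau\ge t)$ are bounded and nonincreasing in $t$.

### C.1. Scarce excellence: $\alpha>1$

We first show that the learner is lenient.

**Lemma 4.** *There are constants $A$ and $s_0$ such that, if $s\ge s_0$ and $s^2\le\min(T,1/\lambda)$, then $y_s\ge z_s\sqrt s$, where*
$$z_s=\big[(\alpha-1)\log s+(2-\alpha)\log\log s-A\big]^{1/2} .$$

*Proof.* Here $c,C$ do not depend on $A$, and $s$ is large given $A$. Put
$$z=z_s,\qquad y=\lambda s+z\sqrt s,\qquad g=\frac z{4\sqrt s},\qquad k=\lceil z^2s\rceil\le s^2.$$
Apply (2) at $(s,y)$, with $\rho$ the first $j$ such that $Y_j-\lambda j>1/g+gj$.

*The gain.* The exponential martingale inequality gives $P_\lambda(\rho<\infty)\le e^{-2}$. Also $P_\lambda(y+Y_k\le0)\ge c$, because $\lambda(s+k)\le2$. By association, $\rho>k$ and $y+Y_k\le0$ hold together with probability at least $c$. On that event, Lemma 1 and (3) give
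$$W(s+k,y+Y_k)\ge W(1,0)\ge\int\delta\big(1-e^{-\delta(\Delta+\lambda)/2}\big)d\pi\ge c .$$
So the second term of (2) is at least $c$.

*The cost.* The first term of (2) is at least $-\int_{\delta>0}\delta\Lambda E_\Delta(\rho\wedge k)\,d\pi$, where
$$\Lambda=e^{z^2/2}e^{-(\delta\sqrt s-z)^2/2}.$$
If $\delta\ge2g$, then $P_\Delta(\rho>j)\le e^{-g^2j/8}$ for $j\ge2/g^2$, so $E_\Delta\rho\le C/g^2$. In this range $\Delta\le2\delta$, and gaps above $\Delta_0$ have $\Lambda\le e^{-cs}$. The range therefore contributes at most
$$\frac C{g^2}\Big(e^{z^2/2}\int_0^\infty\delta^\alpha e^{-(\delta\sqrt s-z)^2/2}d\delta+e^{-cs}\Big)\le Ce^{z^2/2}z^{\alpha-2}s^{(1-\alpha)/2}\le Ce^{-A/2}.$$
If $0<\delta<2g$, then $\Lambda\le e^{3z^2/8}$ and $\Delta\le3g$. This range contributes at most $Cke^{3z^2/8}g^{\alpha+1}$, which tends to zero as $s\to\infty$.

Choose $A$ large and then $s_0$ large. Then $W(s,y)>0$, so $y_s>y\ge z\sqrt s$. ∎

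**Upper bound.** Write $\psi(t)=(\log t/t)^{\alpha/2}$, $M=\lceil t^\alpha\rceil$, and $a=\sqrt t/z_t\ge1$. Lemma 4 applies to every $s\in[t,M]$. Let $b\ge y$, and suppose first that $\Delta\le1/M$. For a standard Brownian motion $B$,
$$P_\Delta(Y_s>b_s-a\text{ for some }s\in[t,M])\le P(B_s>z_s\sqrt s-2a\text{ for some }s\ge t).$$

For $r=t,2t,4t,\dots$, cut $[r,2r]$ into at most $Cz_r^2$ intervals of length at most $r/z_r^2$. Both $z_s$ and $\sqrt s/z_s$ increase for large $s$. By reflection, a crossing in one such interval $[u,u']$ has probability at most
$$2\bar\Phi\Big(\frac{z_r\sqrt u-2a}{\sqrt{u'}}\Big)\le2\bar\Phi(z_r-3/z_r)\le\frac C{z_r}e^{-z_r^2/2}.$$
The block $[r,2r]$ thus contributes at most $Cz_re^{-z_r^2/2}\le C(\log r/r)^{(\alpha-1)/2}$. All blocks together contribute at most $C(\log t/t)^{(\alpha-1)/2}$, which is below $1/2$ for large $t$.

Lemma 2(d) now gives $\sum_{t\le s\le M}m_s\le C\psi(t)$. Lemma 2(b) gives $w^{\Delta,n}_{M+1}(b)\le Ct^{-\alpha/2}$. If instead $\Delta>1/M$, Lemma 2(b) gives $w_t^{\Delta,n}(b)\le C\le CM\Delta$. In all cases,
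$$w_t^{\Delta,n}(b)\le C\big(\psi(t)+t^\alpha\Delta\big)\qquad\text{whenever }b\ge y.\tag{6}$$
Integrating with (5) gives $w_t\le C(\psi(t)+t^\alpha\lambda)\le C\psi(t)$.

**Lower bound.** Let $N^{(a)}(\Delta)=\sum_n\beta^np_{\Delta,n}(y+a1_{s\ge t})$, and let $N'$ be its derivative at $a=0$. The shifted cutoffs define a feasible rule. By (1), $\int(\lambda-\Delta)N^{(a)}d\pi$ is therefore maximized at $a=0$. This gives $\lambda\int N'd\pi=\int\Delta N'd\pi$, and hence the exact identity
$$w_t=\frac{\int N'\,d\pi}{\int N_\tau\,d\pi}=\frac1J\int\Delta N'\,d\pi .\tag{7}$$

Split paths at the trial $s$ where they touch the cutoff. Since the cutoffs are nondecreasing,
$$N'\ge\Big(\sum_{s\ge t}\beta^sf_s\Big)\Big(\sum_{j\ge0}\beta^jp_{\Delta,j}(0)\Big),\qquad f_s=E_\Delta[\varphi(y_s-Y_{s-1}-\Delta);\ \tau\ge s].$$
On $\{\tau\ge s\}$ the argument of $\varphi$ is at least $-D$, and $\varphi\ge c\bar\Phi$ on $[-D,\infty)$. So $f_s\ge cP_\Delta(\tau=s)$. By a change of measure, Jensen's inequality, and Lemma 2(b),
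$$p_{\Delta,j}(0)\ge q_j\exp(-C\Delta\sqrt j-\Delta^2j/2).$$
If $\Delta^{-2}\le T$, summing over $0\le j\le\Delta^{-2}$ shows that the second factor in the bound on $N'$ is at least $c/\Delta$.

Put $\xi=c_0\sqrt{\log t/t}$ for a small constant $c_0$. Since $J\le C$, identity (7) yields
$$w_t\ge c\int_{\Delta\ge\xi}P_\Delta(t\le\tau\le T)\,d\pi .\tag{8}$$
Very long tenures are negligible here. Indeed $N_\tau\ge(T/4)P_\Delta(\tau>T)$, so as $T\to\infty$
$$\int_{\Delta\ge\xi}P_\Delta(\tau>T)\,d\pi\le\frac{4J}{\xi T}=o(\psi(t)),\tag{9}$$
uniformly in $t\le T^\gamma$.

Let $\Delta\le2\xi$. For $s_0\le s\le t$ we have $\Delta s\le2c_0\sqrt{s\log s}$. If $c_0$ is small, Lemma 4 then gives $y_s-\Delta s\ge c\sqrt{s\log s}$. For $s<s_0$ we have $y_s-\Delta s\ge-Ds_0$. A centered normal walk stays below this fixed boundary forever with positive probability, by the law of the iterated logarithm and association. Hence $P_\Delta(\tau\ge t)\ge c$.

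Since $\pi([\xi,2\xi])\ge c\psi(t)$, we obtain $P(\tau\ge t)\ge c\psi(t)$. By (8) and (9), also $w_t\ge c\psi(t)$. Finally, (8) and (9) give
$$P(\tau\ge t)\le G(\xi)+Cw_t+o(\psi(t))\le C\psi(t).$$
This proves part (3).

### C.2. Abundant excellence: $\alpha\le1$

The upper bounds follow from Theorem 1, since $\lambda\le t^{-1/2}$. For the lower bounds we show that the learner is demanding.

**Lemma 5.** *If $t$ is large and $t^2\le\min(T,1/\lambda)$, then $y_t\le C\sqrt t$ when $\alpha<1$, and $y_t\le C\sqrt{t\log\log t}$ when $\alpha=1$.*

*Proof.* Put $K=t^{(1-\alpha)/2}$ if $\alpha<1$, and $K=(\log t)^2$ if $\alpha=1$.

*Step 1: an incumbent is worth little more than the cost of producing one.* Let $k=2t$. Let $\rho$ be the first $s\le k$ with $Y_s-\lambda s>4\sqrt{s\log(ek/s)}$, and $\rho=\infty$ if there is none. Under $P_\lambda$, a crossing in $(2^{-j-1}k,2^{-j}k]$ has probability at most $e^{-4}16^{-j}$. So $P_\lambda(\rho>k)\ge1/2$.

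If $\delta\ge k^{-1/2}$ and $64\delta^{-2}\log(ek\delta^2)\le s\le k$, the boundary is at most $\delta s/2$, so $P_\Delta(\rho>s)\le e^{-\delta^2s/8}$. Hence $E_\Delta(\rho\wedge k)\le C\delta^{-2}\log(ek\delta^2)$, and
$$\int\delta^+N_{\rho\wedge k}\,d\pi\le\sqrt k\,G(2/\sqrt k)+C\int_{\delta\ge k^{-1/2}}\frac{\log(ek\delta^2)}\delta\,d\pi\le CK .$$
By (2) at $(0,0)$, $E_\lambda[W^+(k,Y_k);\rho>k]\le CK$. Both $W^+(k,Y_k)$ and the event $\{\rho>k\}$ are decreasing in the path. Association gives
$$E_\lambda W^+(2t,Y_{2t})\le CK.\tag{10}$$

*Step 2: a high cutoff would cost more than this.* Take $z\ge1$ to be a large constant if $\alpha<1$, and $z^2=2\log\log t$ if $\alpha=1$. The constants below do not depend on $z$, and $t$ is large enough that $3z/\sqrt t\le\Delta_0$.

Suppose $y_t\ge8z\sqrt t$, and put $y=\lambda t+2z\sqrt t$. Then $W(t,y)\ge0$. Use the equality in (2), with $k=t$ and the optimal rule. Under $P_\lambda$, the increment $Y_{2t}-Y_t$ is independent of $Y_t$ and is at most $y$ with probability at least $1/2$. By (10), the second term of (2) is at most $CK$.

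In the first term, gaps with $\delta<0$ have $\Lambda_{t,y}\le1$ and contribute at most $\lambda t\le1$. All other gaps contribute nonpositively. Consider those with $z\le\delta\sqrt t\le2z$. They have prior mass at least $ct^{-\alpha/2}$ and satisfy $\Lambda_{t,y}\ge e^{3z^2/2}$. For them, $y+\Delta t\le6z\sqrt t\le y_t-2\sqrt t$. The cutoffs are nondecreasing, so by Kolmogorov's inequality these alternatives are kept for the next $t$ trials with probability at least $3/4$. Therefore
$$0\le W(t,y)\le1+CK-c\,e^{3z^2/2}\,t^{(1-\alpha)/2}.$$
Our choice of $z$ makes the right side negative. So $y_t<8z\sqrt t$. ∎

**Lower bound.** Let $\ell=C_1\sqrt t$ if $\alpha<1$, and $\ell=C_1\sqrt{t\log\log t}$ if $\alpha=1$, with $C_1$ large. By Lemma 5, $y_{2t}\le\ell$. Fix $n\ge2t$, and apply Lemma 2(d) with $I=\{s>t\}$ and $a=4\ell$. A path with $Y_{2t}>\ell$ fails the original cutoffs. Together with Lemma 2(a), this gives
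$$w^{\Delta,n}_{t+1}(y)\ge\frac1{4\ell}P_\Delta(Y_{2t}>\ell\mid Y\le y+4\ell1_I)\ge\frac1{4\ell}P_0(Y_{2t}>\ell\mid Y\le4\ell1_I).$$

By Lemma 2(b) and the upper bound on $Q$, the last conditioning event has probability at most $Cq_t\min(1,\ell/\sqrt n)$. Its intersection with $\{Y_{2t}>\ell\}$ contains the intersection of three independent events:

1. The walk stays nonpositive through trial $t$, and $Y_t\ge-\ell$. By Lemma 2(b) and Markov's inequality, this has probability at least $q_t/2$.
2. Over the next $t$ trials it ends more than $2\ell$ above $Y_t$ and is never more than $3\ell$ above $Y_t$. By reflection, this has probability at least $\bar\Phi(2\ell/\sqrt t)-2\bar\Phi(3\ell/\sqrt t)\ge ce^{-C\ell^2/t}$.
3. From then through trial $n$ it is never more than $\ell$ above $Y_{2t}$. This has probability at least $c\min(1,\ell/\sqrt n)$.

Hence $w_{t+1}^{\Delta,n}(y)\ge c\ell^{-1}e^{-C\ell^2/t}$ for all $\Delta$ and all $n\ge2t$. By (5), $\mu(n\ge2t)\ge1/2$. Integrating and using $w_t\ge w_{t+1}$ proves parts (1) and (2). ∎

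## Appendix D: Proof of Theorem 4

We show that an alternative which survives its start-up phase is treated like a new alternative in the basic model, with a slightly different prior and a head start.

Let $\lambda T$ now be the minimal expected shortfall in the model with deficits, and let $\kappa$ bound $\sum_s d_s$. We have $\lambda\ge E\Delta/T>0$. Applying the rule of Lemma 3 to the trials after $L$ shows that $\lambda\to0$. Define $\Lambda$, $W$, and $y_t$ as in Appendix A with this $\lambda$. Lemma 1 holds for large $T$, except that $y_0$ need not be zero. Optimality now says that
$$E\sum_{s\le\rho}\beta^{s-1}(\lambda-\Delta-d_s)\le0\quad\text{for every rule }\rho,\text{ with equality for }\tau,\tag{11}$$
where $d_s=0$ for $s>L$.

Let $x$ denote the first $L$ payoffs. Let $P^*$ be the law of an alternative with gap $\lambda$ and random deficits. After $t\ge L$ trials, the likelihood ratio of $\Delta$ to $\lambda$ is $\Lambda_{t,Y_t}g_x$, where
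$$g_x(\Delta)=E^*\big[e^{-\delta\sum_s d_s}\mid x\big]$$
lies between $1$ and $e^{-\kappa\delta}$. The learner's decision is governed by the sign of $W_x(t,y):=W[\Lambda_{t,y}g_x]$. By (3),
$$W(t,y)\le W_x(t,y)\le W(t,y-\kappa).$$
Her cutoffs $y^x_t$ therefore lie in $[y_t,y_t+\kappa]$.

*Step 1: $y_L$ is bounded.* Apply (11) to the rule that runs $4L$ trials and then acts optimally. This gives $E^*W^+(4L,Y_{4L})\le C$. By monotonicity,
$$W^+(L,y)\le W^+(4L,y)\le\frac C{P^*(Y_{4L}\le y)}\le Ce^{y^2/(8L)+C|y|}.\tag{12}$$
If $y_L>0$, then (3) gives
$$C\ge W(L,0)\ge\int\delta(\Lambda_{L,y_L}-\Lambda_{L,0})\,d\pi\ge c(e^{\Delta_0y_L/4}-1).$$
Thus $y_L\le C$.

The equality in (11) gives $E^*[W_x(L,Y_L);\tau>L]\ge E\Delta-L\lambda\ge c$. By (12), $W^+(L,Y_L-\kappa)$ has a bounded second moment under $P^*$. The Cauchy-Schwarz inequality then gives $P^*(\tau>L)\ge c$. So for some constant $R$,
$$P^*(\tau>L,\ |Y_L|\le R)\ge c.\tag{13}$$
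Since $\tau>L$ requires $Y_L\le y_L+\kappa$, it follows that $y_L\ge-R-\kappa$.

*Step 2: reduction to the basic model.* Let $\pi_x=Z_x^{-1}\Lambda_{L,y_L^x}\,g_x\,\pi$, where $Z_x$ is the normalizing constant. By Step 1, both $Z_x$ and $d\pi_x/d\pi$ are bounded above and away from zero, uniformly in $x$ and $T$.

Because $W_x(L,y^x_L)=0$, the number $\lambda$ satisfies (1) for the prior $\pi_x$. The optimal cutoffs for that prior in the basic model are $b^x_j=y^x_{L+j}-y^x_L\ge0$. The estimates of Appendix C apply to $\pi_x$ with uniform constants.

Let $F_x$ and $w^x_t$ be the retention probability at $h=0$ and the weights for $\pi_x$. Any two sequences $b^x$ differ by at most $2\kappa$. By Lemma 2(c), all the numbers $TF_x$ are within constant factors of a single number $V\ge1$.

*Step 3: the head start.* On $\{\tau>L\}$ put $r=y_L^x-Y_L\ge0$. With a bonus $a$ on trial $L+t$,
$$TF=\sum_{n<L}\beta^nP(\tau>n)+\beta^LE^*\Big[Z_x\sum_{n\ge0}\beta^n\!\int e^{-\delta r}p_{\Delta,n}(b^x+r+a1_{s\ge t})\,d\pi_x;\ \tau>L\Big].\tag{14}$$
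Since $r\le C+|Y_L|$, each exponential moment of $r$ is bounded uniformly in $T$. By Lemma 2(c) and (13), the right side of (14) is of order $V$ at $a=0$.

For an upper bound on its derivative, use Lemma 2(c) together with (6) if $\alpha>1$, or with Lemma 2(b) if $\alpha\le1$. Both apply to the raised cutoffs $b^x+r$. After integrating with (5), the derivative is at most $CV\psi(t)$ or $CVt^{-1/2}$, respectively.

For a lower bound, regard the head start as a bonus on the first trial. For $n\ge1$,
$$p_{\Delta,n}(b^x+r+a1_{s\ge t})=E_\Delta\big[e^{r\varepsilon_1-r^2/2};\ Y\le b^x+a1_{s\ge t}\big].$$
These events grow with $a$. Because $t\ge2$, on each of them $\varepsilon_1=\Delta-Y_1\ge-b_1^x\ge-D$. The derivative in $a$ is therefore at least $e^{-Dr-r^2/2}$ times its value at $r=0$. On the event in (13), $r$ is bounded. So the derivative of (14) is at least $cV\inf_xw_t^x$.

Dividing both bounds by $TF(0)\asymp V$, and applying Theorem 2 to the priors $\pi_x$, completes the proof. ∎
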